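# Sharp and Adaptive Posterior Convergence Rates for Bayesian Generalized Sparse Symmetric Tensor-on-Vector Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha and Guhaniyogi (2020) proposed a Bayesian generalized linear model for a symmetric tensor response on $p$ nodes. For a simplified prior, known rank $R$ and summable latent vectors, they proved posterior convergence at a squared rate close to $Rp/n$, which requires fewer nodes than subjects. This article proves an oracle inequality for the same model under both the simplified prior and the full hierarchical prior. The true coefficient need not have low rank, and $\log p$ may be as large as $n^{1-\kappa}$ for any fixed $\kappa>0$. Under the earlier summability assumption, the squared rate improves to $\min\{p\gamma_n/n,\sqrt{\gamma_n/n}\}$, where $\gamma_n=R\log n+\log p$. For a coefficient with $s$ active nodes and rank $r$, both unknown, it is $s(r\log n+\log p)/n$. Matching lower bounds show that, under mild side conditions, these are the exact worst-case rates of the posterior, logarithms included. They are minimax when the cost of locating the active nodes dominates.

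**Key Words:** Adaptation, Low rank decomposition, Oracle inequality, Posterior convergence, Small ball probability, Spike and slab prior.

## 1 Introduction

Many studies record a symmetric array for each subject, with every mode indexed by the same set of nodes. In a brain connectome study, for instance, the nodes are brain regions and the cells measure the connections among them. A phenotype is typically related to few regions, while a fine atlas can have many more regions than the study has subjects. A convergence theory for such data should therefore depend on the number of relevant nodes, and only weakly on the total number.

The symmetric generalized tensor model (SGTM) of Guha and Guhaniyogi (2020) was designed for this setting. It combines a symmetric CP decomposition of the coefficient tensor with a spike and slab prior on node-specific latent vectors. Theorem 1.1 of their supplement gives a Hellinger rate $\epsilon_n$ under conditions that include $Rp\log p=o(n\epsilon_n^2)$ and $Rp\log(1/\epsilon_n^2)=o(n\epsilon_n^2)$. It assumes that the true rank equals the fitted rank $R$, that the slab covariance is the identity, and that the norms of the true latent vectors have a bounded sum. The resulting rate gains nothing from node sparsity, and it does not cover the hierarchical prior used in practice.

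Several related results are available. Guhaniyogi (2017) studies tensor predictors under multiway shrinkage priors, and Sun and Li (2017) analyze a sparse low-rank point estimator for tensor responses. Closest to the present setting, Guha, Rodriguez-Acosta and Dinov (2026) treat multiview graph responses. Under growth conditions on the number of nodes, they prove convergence of the predictive density and bound the number of selected nodes by a constant multiple of the true number. Adaptation to the rank is obtained by Suzuki (2014) for Gaussian tensor regression, with a prior that is exponentially small in the number of parameters. Ohn, Lin and Kim (2023) adapt to sparsity and rank in factor models by giving $k$ active rows and $t$ active columns a prior weight $\exp\{-Ckt\log(p\vee n)\}$. In contrast, the SGTM prior has no such penalty: the number of active nodes is uniform on $\{0,\dots,p\}$ and independent of the rank. Adaptation cannot be taken for granted here, since learning the inclusion probability from the data can give a suboptimal posterior even for normal means (Castillo and Mismer, 2018).

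This article shows that the ordinary SGTM posterior nevertheless adapts to both sparsity and rank, for tensors of any fixed order. It also shows that the resulting rates are attained. In addition, when $s$ nodes are truly active, the number of falsely selected nodes is $O(1+s/\log n)$, without any condition on signal strength.

The proof uses the testing framework of Ghosal, Ghosh and van der Vaart (2000) and the entropy bounds of Zhang and Kileel (2023). The missing penalty comes from the small prior volume of oversized models near the truth, a principle used for mixtures by Rousseau and Mengersen (2011). We quantify that volume by a small ball inequality for sums of correlated Gaussian rank-one tensors. It is a real analogue of a finite field bound of Bhrushundi *et al.* (2018, Theorem 3.4). The moment identity at the start of its proof is taken from that work and from Ben-Eliezer, Hod and Lovett (2012); see Hu and Paouris (2024) for single rank-one tensors. For superpolynomial $p$, we also compare each model with a submodel, in the spirit of Castillo and van der Vaart (2012).

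Section 2 describes the model and the priors. Section 3 states the results, and Section 4 proves them. Section 5 lists the remaining limitations.

## 2 Model and Framework

### 2.1 Notations

The order $D\ge2$ is fixed, while $p\ge D$ and $R\ge1$ may depend on $n$. A *cell* $\boldsymbol j$ is a $D$-element subset of $\{1,\dots,p\}$, and $\mathcal J$ is the set of cells. A symmetric tensor with zero diagonal entries is identified with the array $B=(B_{\boldsymbol j})_{\boldsymbol j\in\mathcal J}$. The symbols $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the entrywise Euclidean and maximum norms, and $\circ$ is the outer product. For a set $V$ of nodes, $\mathcal J(V)$ is the set of cells contained in $V$, and $B_V$ is the restriction of $B$ to $\mathcal J(V)$.

For a matrix $U$ with rows $\tilde u_k=(u_k^{(1)},\dots,u_k^{(t)})$, define
$$F(U)_{\boldsymbol j}=\sum_{v=1}^t\prod_{k\in\boldsymbol j}u_k^{(v)}.$$
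The triangle and Cauchy–Schwarz inequalities give
$$|F(U)_{\boldsymbol j}|\le\prod_{k\in\boldsymbol j}\|\tilde u_k\|,\qquad \|F(U)\|\le\|U\|^D,\qquad \|F(U)-F(U')\|\le D\|U-U'\|(\|U\|+\|U'\|)^{D-1}.\tag{1}$$

### 2.2 Model and prior specification

The sampling model is the one in Theorem 1.1 of Guha and Guhaniyogi (2020). The predictors $x_1,\dots,x_n$ are i.i.d. from a fixed law $\nu_x$ on $[-1,1]$ with $Ex_1^2>0$. Given the predictors, the responses $y_{i,\boldsymbol j}$ are independent with densities $f_{x_iB_{\boldsymbol j}}$, where
$$f_\alpha(y)=\exp\{a(\alpha)y+b(\alpha)\},\qquad\alpha\in\mathbb R,$$
relative to a measure that is not a point mass. The function $a$ is continuously differentiable with nonzero derivative. This includes normal responses with known variance, logit and probit responses, and log-linear Poisson responses.

Under the prior, $\xi\sim U(0,1)$, and given $\xi$ each node enters the active set $S$ independently with probability $\xi$. Thus
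$$\pi(S)=\Big\{(p+1)\binom p{|S|}\Big\}^{-1}.$$
Given an $R\times R$ matrix $M$, the active nodes have independent $N(0,M)$ latent vectors. The other latent vectors are zero. Indicators $\lambda_1,\dots,\lambda_R\in\{0,1\}$ select $\hat R=\sum_v\lambda_v$ of the latent coordinates. These coordinates form a $p\times\hat R$ matrix $U$, and $B=F(U)$. The variables $S$, $M$ and $\lambda$ are independent. Either choice for $M$ below may be combined with either choice for $\lambda$.

- **(M1)** $M=I_R$.
- **(M2)** $M\sim IW(I_R,R+\nu_0)$ for a fixed $\nu_0\ge0$; that is, $M^{-1}$ is Wishart with $R+\nu_0$ degrees of freedom and identity scale.
- **(L1)** $\lambda_v=1$ for all $v$.
- **(L2)** Independently over $v$, $\lambda_v\mid\upsilon_v\sim Ber(\upsilon_v)$ and $\upsilon_v\sim Beta(1,v^\zeta)$, for a fixed $\zeta>1$.

The earlier theorem concerns (M1) with (L1). The prior used for data analysis in the same article is (M2) with (L2).

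Let $\hat s=|S|$ if $\hat R\ge1$, and let $\hat s=0$ if $\hat R=0$, in which case $B=0$. The complexity of a model with $k$ nodes and $t$ components is measured by
$$\Lambda(k,t)=k\{\min(t,k^{D-1})\log n+\log p\}.$$

## 3 Convergence Rate for Predictive Densities and Coefficients

Write $\Pi$ for the prior, $\Pi_n$ for the posterior, and $P_*,E_*$ for probability and expectation under the true coefficient $B^*$. The integrated Hellinger distance between the fitted and true predictive densities is given by
$$\mathcal D_H^2(B,B^*)=2-2\int\prod_{\boldsymbol j\in\mathcal J}\Big(\int\sqrt{f_{xB_{\boldsymbol j}}f_{xB^*_{\boldsymbol j}}}\Big)\,\nu_x(dx).$$

### 3.1 Framework and Main Results

The first result compares the posterior with any node-sparse, low-rank approximation of the truth.

**Theorem 3.1** *Fix $A\ge1$ and $\kappa\in(0,1)$. There are positive constants $K,\epsilon_0,n_0$, depending only on $A,\kappa,D,\zeta,\nu_0,\nu_x$ and the family $(f_\alpha)$, with the following property. Let $n\ge n_0$, $1\le s\le p$ and $1\le r\le R$, with $r=R$ under (L1). Let $U_0\in\mathbb R^{p\times r}$ have at most $s$ nonzero rows. Assume that*

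*(i) $\|B^*\|_\infty\le A$ and $\log p\le n^{1-\kappa}$;*

*(ii) $\displaystyle\|B^*-F(U_0)\|^2+\frac{s(r\log n+\log p)+\|U_0\|^2}{n}\le\epsilon_n^2\le\epsilon_0^2$;*

*(iii) under (M2) only, $\epsilon_n^2+R^D\log(np)/n\le n^{-\kappa}$.*

*Then*
$$E_*\Pi_n\Big\{\|B-B^*\|+\mathcal D_H(B,B^*)>K\epsilon_n\ \text{ or }\ \Lambda(\hat s,\hat R)>Kn\epsilon_n^2\Big\}\le K\exp\Big\{-\frac{n\epsilon_n^2\log n}{\log(np)}\Big\}.\tag{2}$$
*If, moreover, $B^*$ vanishes outside $\mathcal J(S^*)$ for a set $S^*$ of at most $s$ nodes, then*
$$E_*\Pi_n\big\{\hat R\ge1,\ |S\setminus S^*|>K(1+s/\log n)\big\}\le K/n.\tag{3}$$

The right side of (2) is always at most $K/n$. It is exponentially small in $n\epsilon_n^2$ when $p$ grows polynomially.

Theorem 3.1 contains the earlier theorem, up to the constants in its exponential bound. Indeed, put $y=n\epsilon_n^2/(Rp)$. The two conditions quoted in Section 1, together with the earlier assumption $R<p$, give
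$$\log n=\log y+\log(Rp)+\log(1/\epsilon_n^2)=o(y).$$
Hence (ii) eventually holds for a small multiple of $\epsilon_n$, with $s=p$ and $U_0$ the true latent matrix. Better choices of $U_0$ give faster rates. To describe them, consider the classes
$$\Theta_0(s,r)=\{F(U):U\in\mathbb R^{p\times r}\text{ has at most }s\text{ nonzero rows},\ \max_k\|\tilde u_k\|\le A\},$$
$$\Theta_1(r)=\Big\{F(U):U\in\mathbb R^{p\times r},\ \sum_k\|\tilde u_k\|\le A\Big\}.$$
The class $\Theta_1(R)$ expresses the summability assumption of the earlier theorem. Set
$$\gamma_n=r\log n+\log p,\qquad \rho_n^2=\frac{s_n\gamma_n}{n},\qquad s_n=\begin{cases}s&\text{for }\Theta_0(s,r),\\ \min\{p,\lceil\sqrt{n/\gamma_n}\,\rceil\}&\text{for }\Theta_1(r).\end{cases}$$

**Corollary 3.2** *Let $\Theta$ be either class, with $r\le R$, and with $r=R$ under (L1). Suppose that $\rho_n\to0$ and $\log p\le n^{1-\kappa}$. Under (M2), suppose also that $\rho_n^2+R^D\log(np)/n\le n^{-\kappa}$. Then, for some constant $K'$,*
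$$\sup_{B^*\in\Theta}E_*\Pi_n\{\|B-B^*\|+\mathcal D_H(B,B^*)>K'\rho_n\}\to0.$$

For comparison, take $p\asymp n^\theta$ and a polylogarithmic rank. Up to logarithms, the earlier rate on $\Theta_1(R)$ is $n^{-(1-\theta)/2}$, and it requires $\theta<1$. Corollary 3.2 gives $n^{-\max\{(1-\theta)/2,\,1/4\}}$ for every $\theta>0$, with the same prior and the same class. The gain is a power of $n$ whenever $\theta>1/2$. On $\Theta_0(s,r)$ with $s$ and $r$ bounded, the rate is $\sqrt{\log(np)/n}$.

### 3.2 Optimality of the rates

**Theorem 3.3** *Assume the conditions of Corollary 3.2, and let $s_n\to\infty$. Consider either of the following cases.*

*(a) $\Theta=\Theta_0(s,r)$ with $Dr\le s$, under any of the four priors.*

*(b) $\Theta=\Theta_1(R)$ with $R\le s_n^{D-1}$, under (L1).*

*Then there are $c>0$ and a sequence of tensors $B^*\in\Theta$ such that*
$$E_*\Pi_n\big\{\min(\|B-B^*\|,\mathcal D_H(B,B^*))\le c\rho_n\big\}\to0.$$
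*Separately, for either class, if $\gamma_n=O(\log(p/s_n))$, then*
$$\inf_{\hat B}\sup_{B^*\in\Theta}E_*\|\hat B-B^*\|^2\ge c\rho_n^2\tag{4}$$
*for some $c>0$ and all large $n$, the infimum being over all estimators.*

Case (b) identifies the exact worst-case rate in the setting of the earlier theorem. The condition for (4) holds, for example, if $r$ is bounded and $p/s_n$ exceeds a fixed positive power of $n$. The SGTM posterior then attains the minimax rate with no logarithmic loss.

## 4 Proofs of Theoretical Results

The assumptions of Theorem 3.1 are in force until the end of its proof. The constants $c,C>0$ depend only on the quantities listed there and may change between lines. We take $n$ large and $\epsilon_0$ small. Put
$$N=n\epsilon_n^2,\qquad m=N/\log(np)\ge1,\qquad\mathcal B=\{B:\|B\|_\infty\le A+1\}.$$
By Hoeffding's inequality, $\sum_ix_i^2\ge cn$ outside an event of probability at most $e^{-cn}\le e^{-N}$. We condition on predictors satisfying this bound. The likelihood is denoted by $L_B$, and the corresponding probability and expectation by $P_B,E_B$.

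**Lemma 4.1** *For $\alpha,\alpha'\in[-A-1,A+1]$,*

*(a) $e^{-C(\alpha-\alpha')^2}\le\int\sqrt{f_\alpha f_{\alpha'}}\le e^{-c(\alpha-\alpha')^2}$;*

*(b) $\int f_\alpha^2/f_{\alpha'}\le e^{C(\alpha-\alpha')^2}$ if $|\alpha-\alpha'|\le c$;*

*(c) $\int(f_{\alpha'}/f_0)^2f_\alpha\le e^{C|\alpha'|}$ if $|\alpha'|\le c$.*

*Consequently, $c\|B-B^*\|\le\mathcal D_H(B,B^*)\le C\|B-B^*\|$ whenever $\|B-B^*\|\le1$.*

**Proof** Let $\psi$ be the log-partition function, so that $b=-\psi\circ a$. It is finite on the open interval $a(\mathbb R)$, and hence smooth there with $\psi''>0$. Write $\theta=a(\alpha)$, $\theta'=a(\alpha')$ and $\theta_0=a(0)$. The logarithms of the three integrals are
$$\psi\big(\tfrac{\theta+\theta'}2\big)-\tfrac{\psi(\theta)+\psi(\theta')}2,\qquad \psi(2\theta-\theta')-2\psi(\theta)+\psi(\theta'),$$
$$\psi(\theta+2\theta'-2\theta_0)-\psi(\theta)-2\{\psi(\theta')-\psi(\theta_0)\}.$$
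All arguments lie in a fixed compact subinterval of $a(\mathbb R)$, and $a$ is bi-Lipschitz on $[-A-1,A+1]$. Taylor's theorem gives (a)–(c). The last assertion follows from (a) and $Ex_1^2>0$. ∎

For a set $V$ of $k$ nodes and $1\le t<k^{D-1}$, let $\mathcal C(V,t)$ consist of the arrays in $[-A-1,A+1]^{\mathcal J(V)}$ of the form $F(U)$ with $U\in\mathbb R^{k\times t}$. For $t\ge k^{D-1}$, let $\mathcal C(V,t)$ be the whole cube. The *entropy* of a class means the logarithm of the largest size of an $n^{-1/2}$-separated subset.

**Lemma 4.2** *If $k\le n^3$, the entropy of $\mathcal C(V,t)$ is at most $Ck\min(t,k^{D-1})\log n$.*

**Proof** Let $q=\binom kD\le k^D$. A grid on the cube gives the bound $Cq\log n$, which suffices if $kt\ge q$. Otherwise we use Theorem 2.6 and Lemma 2.15(b) of Zhang and Kileel (2023). They concern the image of a polynomial map $\mathbb R^d\to\mathbb R^q$ of degree at most $D$, intersected with the centered ball of radius $\varrho$. This set is covered by at most $2(4D)^{d+1}(2\varrho dq^{3/2}/\varepsilon)^d$ balls of radius $\varepsilon$, for every $\varepsilon$ up to its diameter. For larger $\varepsilon$ one ball suffices. Take $d=kt$, $\varrho=(A+1)\sqrt q$ and $\varepsilon=n^{-1/2}/3$. ∎

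No bound on the latent vectors is needed in Lemma 4.2. This matters under (M2), where their prior tails are polynomial.

**Lemma 4.3** *Let $\mathcal C\subset[-A-1,A+1]^{\mathcal J(V)}$ have entropy at most $z$, where $z\ge1$. There is a test $\Phi\in\{0,1\}$, based on the cells in $\mathcal J(V)$, such that $E_*\Phi\le e^{-z}$, and $E_B(1-\Phi)\le e^{-z}$ whenever $B_V\in\mathcal C$ and $n\|B_V-B_V^*\|^2\ge C_1z$. Here $C_1$ is a constant.*

**Proof** Take a maximal $n^{-1/2}$-separated subset of the alternatives. Reject if, on the cells in $\mathcal J(V)$, the likelihood of some member $B'$ is at least that of $B^*$. Both errors of each individual likelihood ratio test are bounded by the Hellinger affinity, which is at most $e^{-cC_1z}$ by Lemma 4.1(a). Thus $E_*\Phi\le e^{z-cC_1z}$.

Every alternative $B_V$ is within $n^{-1/2}$ of some $B'$. Cauchy–Schwarz and Lemma 4.1(b) give
$$E_B(1-\Phi)\le C\{E_{B'}(1-\Phi)\}^{1/2}\le Ce^{-cC_1z/2}.$$
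Choose $C_1$ large. ∎

The next lemma is the small ball inequality. For fixed $D$, its exponent is proportional to the smaller of the number of latent parameters and the number of cells.

**Lemma 4.4** *Let $h,t\ge1$ be integers, and let $U\in\mathbb R^{2Dh\times t}$ have independent $N(0,\Omega^{-1})$ rows. Put $\omega=\operatorname{tr}(\Omega)/t$ and $\ell=\min(t,h^{D-1})$. For every array $B_0$ and every $\delta>0$,*
$$P\{\|F(U)-B_0\|\le\delta\}\le\Big(\frac{C\omega^D\delta^2}{\ell h^D}\Big)^{h\ell/4},$$
*where $C$ depends only on $D$.*

**Proof** *Step 1: moments of a characteristic function.* Let $g_1,g_2,\dots$ be independent $N(0,I_{2h})$ vectors. For $X\in(\mathbb R^{2h})^{\otimes d}$, set
$$\varphi_d(X)=E\exp(\mathrm i\langle X,g_1\circ\cdots\circ g_d\rangle).$$
Integration over $g_1$ shows that $0<\varphi_d\le1$. Let $Z$ be a standard Gaussian array of the same shape as $X$. For an integer $q\ge1$, let $W$ be a sum of $q$ independent copies of $g_1\circ\cdots\circ g_d$. For fixed $X$ and $\theta>0$,
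$$E\varphi_d(X+\sqrt\theta Z)^q=Ee^{\mathrm i\langle X,W\rangle-\theta\|W\|^2/2}\le Ee^{-\theta\|W\|^2/2}=E\varphi_d(\sqrt\theta Z)^q.\tag{5}$$
Define $\Psi_d(\theta)$ as the $L^{h^{d-1}}$ norm of $\varphi_d(\sqrt\theta Z)$. By (5), it is nonincreasing in $\theta$. We claim that
$$\Psi_d(\theta)\le E\exp(-\theta\chi_1\cdots\chi_d/2),\tag{6}$$
where $\chi_1,\dots,\chi_d$ are independent chi-squared variables with $h$ degrees of freedom.

For $d=1$, we have $\Psi_1(\theta)=Ee^{-\theta\|g_1\|^2/2}$, so (6) holds. Let $d\ge2$ and $q=h^{d-2}$. Write $Z[g]$ for the contraction of $Z$ with $g$ along the first mode, so that $\varphi_d(Z)=E_g\varphi_{d-1}(Z[g])$. Minkowski's integral inequality gives
$$\Psi_d(\theta)^h=\big\|\varphi_d(\sqrt\theta Z)^h\big\|_{L^q(Z)}\le E_{g_1,\dots,g_h}\Big\|\prod_{i=1}^h\varphi_{d-1}(\sqrt\theta Z[g_i])\Big\|_{L^q(Z)}.$$
Apply Gram–Schmidt to $g_1,\dots,g_h$. This yields orthonormal vectors $e_i$ and the distances $\Delta_i$ from $g_i$ to the span of its predecessors. Given the $g_i$, the arrays $Z[e_i]$ are independent and standard Gaussian. Moreover, $Z[g_i]$ equals $\Delta_iZ[e_i]$ plus a linear combination of $Z[e_1],\dots,Z[e_{i-1}]$. Integrate over $Z[e_h],\dots,Z[e_1]$ in that order, using (5) each time. This bounds the last norm by $\prod_i\Psi_{d-1}(\theta\Delta_i^2)$.

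The $\Delta_i^2$ are independent chi-squared variables with $2h-i+1\ge h$ degrees of freedom. Hence $\Psi_d(\theta)\le E\Psi_{d-1}(\theta\chi_d)$, and (6) follows by induction.

Stirling's formula gives $E\chi_1^{-h/4}=2^{-h/4}\Gamma(h/4)/\Gamma(h/2)\le(C/h)^{h/4}$. Applying $e^{-y}\le\{h/(4y)\}^{h/4}$ in (6), and using $\ell\le h^{D-1}$, we obtain
$$E\varphi_D(\sqrt\theta Z)^\ell\le\Psi_D(\theta)^\ell\le\Big(\frac C{\theta h^{D-1}}\Big)^{h\ell/4}.\tag{7}$$

*Step 2: arbitrary shifts.* For fixed vectors $\mu_1,\dots,\mu_D$ and $\tau>0$,
$$\big|E\exp\{\mathrm i\langle X,(\mu_1+\tau g_1)\circ\cdots\circ(\mu_D+\tau g_D)\rangle\}\big|\le\varphi_D(\tau^DX).\tag{8}$$
Indeed, conditionally on all the other vectors, the modulus of the expectation over $g_d$ equals its value at $\mu_d=0$. The shifts can therefore be removed one at a time.

Let $W'$ be a fixed array plus $\ell$ independent outer products of the kind in (8), each with its own shifts. Markov's inequality and (8) give
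$$P(\|W'\|\le\delta)\le e^{\theta\delta^2/2}Ee^{-\theta\|W'\|^2/2}=e^{\theta\delta^2/2}Ee^{\mathrm i\sqrt\theta\langle Z,W'\rangle}\le e^{\theta\delta^2/2}E\varphi_D(\sqrt\theta\,\tau^DZ)^\ell.$$
Taking $\theta=h\ell/\delta^2$ and using (7),
$$P(\|W'\|\le\delta)\le\Big(\frac{C\delta^2}{\tau^{2D}\ell h^D}\Big)^{h\ell/4}.\tag{9}$$

*Step 3: correlated columns.* Select the $\ell$ columns with the smallest diagonal entries of $\Omega$. These entries sum to at most $\ell\omega$. Let $G$ be independent of $U$, with independent standard Gaussian entries in the selected columns and zeros elsewhere. Set $\tau^2=1/\omega$. If $\varpi$ is the density of $U$, Jensen's inequality gives
$$E\varpi(u-\tau G)\ge\exp\{E\log\varpi(u-\tau G)\}\ge e^{-Dh\ell}\varpi(u).$$
So the law of $U$ is at most $e^{Dh\ell}$ times the law of $U+\tau G$.

Split the nodes into $D$ groups of size $2h$, and keep the cells with one node in each group. Given $U$, the restriction of $F(U+\tau G)-B_0$ to these cells has the form of $W'$. Apply (9) and absorb $e^{Dh\ell}=(e^{4D})^{h\ell/4}$ into the constant. ∎

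Call an integer $h\ge1$ *admissible* if $h\le n^2$ under (M1), or if $h\log(np)\le n^{1-3\kappa/4}$ under (M2). By (ii) and (iii), for any fixed $C$, every $h\le Cm$ is admissible when $n$ is large. Below, $U_T$ denotes the rows of $U$ indexed by $T$.

**Lemma 4.5** *For each $h\le n^2$, each set $V$ of $2Dh$ nodes and each $1\le t\le R$, there is a test $\Phi_{V,t}$ based on the cells in $\mathcal J(V)$. With $\ell=\min(t,h^{D-1})$, these tests satisfy the following.*

*(a) For every $y\ge1$, the $P_*$-probability that some test with $h\ell\ge y$ rejects is at most $(np)^{-y}$.*

*(b) Fix $\lambda$ with $\hat R=t$, and let $V,T$ be disjoint subsets of $S$. Put*
$$I=\int_{\mathcal B}E_B(1-\Phi_{V,t})\,\Pi(dB\mid S,\lambda,U_T).$$
*If $h$ is admissible and $|T|\le h\log n$, then $I\le3n^{-\kappa h\ell/8}$. If $h=n^2$ and $T=\emptyset$, then $I\le3e^{-n}$.*

**Proof** Apply Lemma 4.3 to $\mathcal C(V,t)$ with $z=C_2h\ell\log(np)$, which Lemma 4.2 permits when $C_2$ is large. There are $n^2$ values of $h$, at most $p^{2Dh}$ sets $V$ for each $h$, and at most $(2Dn^2)^{D-1}$ distinct tests for each $V$. A union bound gives (a) for large $C_2$.

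For (b), let $\Omega$ be the inverse of the principal submatrix of $M$ selected by $\lambda$, and put $\omega=\operatorname{tr}(\Omega)/t$. The integrand is at most $e^{-z}$ unless $\|B_V-B_V^*\|^2<C_1z/n$. Given $\Omega$ and $U_T$, the rows of $U_V$ are independent $N(0,\Omega^{-1})$ vectors. Lemma 4.4 therefore gives, for every $w>0$,
$$I\le e^{-z}+\Pi(\omega>w\mid S,\lambda,U_T)+\Big(\frac{Cw^D\log(np)}{nh^{D-1}}\Big)^{h\ell/4}.\tag{10}$$
Under (M1), take $w=1$. The middle term vanishes, and the last base is at most $n^{-\kappa/2}$ by (i). Both assertions follow.

Under (M2), the selected submatrix of $M$ is $IW(I_t,t+\nu_0)$. Given $U_T$, the matrix $\Omega$ is therefore Wishart with $\nu'=t+\nu_0+|T|$ degrees of freedom and scale $(I_t+U_T^\top U_T)^{-1}\preceq I_t$. Consequently $Ee^{\operatorname{tr}(\Omega)/4}\le2^{t\nu'/2}$. The middle term of (10) is thus at most $e^{-tw/8}$ whenever $w\ge3\nu'$.

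If $h$ is admissible and $|T|\le h\log n$, take $w=3(R+\nu_0)+8h\log n$. The middle term is at most $n^{-h\ell}$. By (iii), the last base is at most
$$C\{R^D+h(\log n)^D\}\log(np)/n\le n^{-\kappa/2}.$$
If $h=n^2$ and $T=\emptyset$, take $w=8n$. The last base is at most $Cn^{2-D}n^{-\kappa}$, and each term of (10) is at most $e^{-n}$. ∎

**Lemma 4.6** *There is a constant $C_0$ such that, for every set $\mathcal A$ of parameter values and every event $\mathcal G$ determined by the data,*
$$E_*\Pi_n(\mathcal A)\le e^{-N}+P_*(\mathcal G^c)+e^{C_0N}\int_{\mathcal A}P_B(\mathcal G)\,d\Pi.$$

**Proof** Choose a set $S_0$ of $s$ nodes containing the nonzero rows of $U_0$. Let $\mathcal U$ be the event that $S=S_0$, that exactly the first $r$ indicators $\lambda_v$ equal one, and that $\|U-U_0\|\le n^{-D}$. Since $\|U_0\|\le\sqrt n$ and $\epsilon_n\ge n^{-1/2}$, (1) and (ii) give $\|B-B^*\|\le2\epsilon_n$ on $\mathcal U$.

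We have $\pi(S_0)\ge p^{-3s}$. Under (L2), the $\lambda_v$ are independent with success probabilities $1/(1+v^\zeta)$, so the required pattern has probability at least $c(2r^\zeta)^{-r}$. Since $sr\le n$, the ball in $\mathbb R^{s\times r}$ defining $\mathcal U$ has volume at least $n^{-(D+1)sr}$.

Under (M1), the prior density on this ball is at least $(2\pi)^{-sr/2}e^{-\|U_0\|^2-1}$. Under (M2), integration over $M$ gives the density
$$\pi^{-sr/2}\prod_{v=1}^r\frac{\Gamma\{(\nu_0+v+s)/2\}}{\Gamma\{(\nu_0+v)/2\}}\ \det(I_r+U^\top U)^{-(\nu_0+r+s)/2}.$$
Each gamma ratio is at least $\pi^{-s/2}$, because $\Gamma(z+1/2)/\Gamma(z)\ge\pi^{-1/2}$ for $z\ge1/2$. Also, $\log\det(I_r+U^\top U)\le\min(s,r)\log(1+\|U\|^2)$. So this density is at least $n^{-Csr}$ on the ball. In all cases, (ii) gives $\Pi(\mathcal U)\ge e^{-CN}$.

Let $\mathcal Z=\int L_B/L_{B^*}\,d\Pi$. Jensen's inequality and Lemma 4.1(b) yield
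$$E_*\mathcal Z^{-1}\le\Pi(\mathcal U)^{-1}\sup_{\mathcal U}E_*(L_{B^*}/L_B)\le e^{CN}.$$
Thus $P_*(\mathcal Z<e^{-C_0N})\le e^{-N}$ for a suitable $C_0$. Bayes' formula and Fubini's theorem complete the proof. ∎

Lemma 4.5 provides a penalty of order $\log n$ for each superfluous node. When $\log p$ is much larger than $\log n$, the factor $e^{C_0N}$ in Lemma 4.6 is too large for that penalty to give the right model size. The next lemma avoids this factor.

**Lemma 4.7** *Let $Q$ be a set of nodes such that $|B^*_{\boldsymbol j}|\le n^{-3D-1}$ for all $\boldsymbol j\notin\mathcal J(Q)$. Let $h$ be admissible, and let $k\le n^3$ and $q\le h\log n$ be positive integers. Set*
$$\mathcal A=\{B\in\mathcal B,\ \hat R\ge1,\ |S|\le k,\ |S\cap Q|\le q,\ |S\setminus Q|\ge2Dh\}.$$
*Then*
$$E_*\Pi_n(\mathcal A)\le(np)^{-h}+C\min\{(k+1)^{q+1},2^{k+1}\}\,n^{-\kappa h/16}.$$

**Proof** Write $L_B/L_0=L^{\rm in}L^{\rm out}$, where the two factors use the cells inside and outside $\mathcal J(Q)$. With $T=S\cap Q$, the first factor depends on the parameters only through $(\lambda,T,U_T)$. The second equals one if $S=T$. Given $\lambda$, the prior law of $U_T$ is the same for every $S\supset T$; denote it by $\Pi_{\lambda,T}$. Keeping only the models with $S\subset Q$, we obtain
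$$\int\frac{L_B}{L_0}\,d\Pi\ge\mathcal Z_Q:=\sum_\lambda\sum_{T\subset Q}\Pi(\lambda)\pi(T)\int L^{\rm in}\,d\Pi_{\lambda,T}.$$
The positive variable $\mathcal Z_Q$ depends only on the responses inside $\mathcal J(Q)$.

Let $\mathcal G$ be the event that all tests of Lemma 4.5 with this value of $h$ accept. Then $P_*(\mathcal G^c)\le(np)^{-h}$. Fix $(S,\lambda)$ compatible with $\mathcal A$, and let $V$ consist of the first $2Dh$ nodes of $S\setminus Q$. Both $L^{\rm out}$ and $\Phi_{V,\hat R}$ depend only on the cells in $\mathcal I=\mathcal J(S)\setminus\mathcal J(Q)$, and $|\mathcal I|\le n^{3D}$. For $B\in\mathcal B$, Cauchy–Schwarz and Lemma 4.1(c) give
$$E_*\{L^{\rm out}(1-\Phi_{V,\hat R})\}=E_B\Big\{(1-\Phi_{V,\hat R})\prod_{i=1}^n\prod_{\boldsymbol j\in\mathcal I}\frac{f_{x_iB^*_{\boldsymbol j}}}{f_0}(y_{i,\boldsymbol j})\Big\}\le C\{E_B(1-\Phi_{V,\hat R})\}^{1/2},$$
since $n\sum_{\boldsymbol j\in\mathcal I}|B^*_{\boldsymbol j}|\le1$. By Jensen's inequality and Lemma 4.5(b), the integral of the right side over $\mathcal B$ against $\Pi(\cdot\mid S,\lambda,U_T)$ is at most $Cn^{-\kappa h/16}$, uniformly in $U_T$.

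For each $T$ with $|T|\le q$,
$$\sum_{S\supset T,\ |S|\le k}\frac{\pi(S)}{\pi(T)}\le\sum_{k'=|T|}^k\binom{k'}{|T|}=\binom{k+1}{|T|+1}\le\min\{(k+1)^{q+1},2^{k+1}\}.$$
Now use $1_{\mathcal G}\le1-\Phi_{V,\hat R}$, and take the expectation over the responses outside $\mathcal J(Q)$. The last two bounds give
$$E_*\Big[1_{\mathcal G}\int_{\mathcal A}\frac{L_B}{L_0}\,d\Pi\ \Big|\ \text{responses in }\mathcal J(Q)\Big]\le C\min\{(k+1)^{q+1},2^{k+1}\}\,n^{-\kappa h/16}\,\mathcal Z_Q.$$
Divide by $\mathcal Z_Q$, take expectations, and add $P_*(\mathcal G^c)$. ∎

In particular, the choice $k=n^3$ and $h=\lceil80(q+1)/\kappa\rceil$, when admissible, gives
$$E_*\Pi_n(\mathcal A)\le Cn^{-q}.\tag{11}$$

### Proof of Theorem 3.1

Call a set *negligible* if its expected posterior probability is at most $Cn^{-m}$, and note that $e^{-N}\le n^{-m}$. By the last assertion of Lemma 4.1, (2) follows once the following conditions are shown to hold outside negligible sets:

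(a) $B\in\mathcal B$;

(b) $\hat s\le n^3$;

(c) $\hat s\le Cm$, provided that $p>n^{18D+7}$;

(d) $\Lambda(\hat s,\hat R)\le CN$;

(e) $\|B-B^*\|\le C\epsilon_n$.

*Proof of condition (a):* In each cell, perform the likelihood ratio tests of $B^*_{\boldsymbol j}$ against $B^*_{\boldsymbol j}+1$ and against $B^*_{\boldsymbol j}-1$. By Lemma 4.1(a), their errors are at most $e^{-cn}$. They reject for large values of
$$\sum_i\{a(x_i(B^*_{\boldsymbol j}\pm1))-a(x_iB^*_{\boldsymbol j})\}\,y_{i,\boldsymbol j}.$$
By the monotone likelihood ratio property, each summand is stochastically increasing in $\pm B_{\boldsymbol j}$. The type II bound therefore extends to all $B_{\boldsymbol j}$ with $\pm(B_{\boldsymbol j}-B^*_{\boldsymbol j})\ge1$. Let $\mathcal G$ be the event that all these tests accept. Lemma 4.6 gives
$$E_*\Pi_n(\mathcal B^c)\le e^{-N}+2p^De^{-cn}+e^{C_0N-cn}\le3e^{-N},$$
by (i) and the smallness of $\epsilon_0$.

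*Proof of condition (b):* Let $\mathcal G$ be the event that all tests of Lemma 4.5 with $h\ell\ge m$ accept, so that $P_*(\mathcal G^c)\le e^{-N}$. For each $(S,\lambda)$ with $\hat s>n^3$, apply Lemma 4.5(b) to a subset $V\subset S$ with $h=n^2$ and $T=\emptyset$. This gives
$$\int_{\mathcal B\cap\{\hat s>n^3\}}P_B(\mathcal G)\,d\Pi\le3e^{-n},$$
and Lemma 4.6 proves (b).

*Proof of condition (c):* Let $Q$ be the union of the cells with $|B^*_{\boldsymbol j}|>n^{-3D-1}$. By (1) and (ii), $\|B^*\|\le2n^{D/2}$. Hence $|Q|\le D\|B^*\|^2n^{6D+2}\le n^{9D}$.

Set $q=\lceil2(C_0+1)m\rceil$. Given its size, $S$ is uniformly distributed under the prior. Since $p>n^{18D+7}$,
$$\Pi(|S|\le n^3,\ |S\cap Q|\ge q)\le(n^3|Q|/p)^q\le(np)^{-q/2}\le e^{-(C_0+1)N}.$$
This set is negligible by Lemma 4.6, with $\mathcal G$ the whole sample space. Conditions (a), (b) and inequality (11) now give
$$\hat s\le q+2D\lceil80(q+1)/\kappa\rceil\le Cm$$
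outside a negligible set.

*Proof of condition (d):* Put $y=8(C_0+1)N/(\kappa\log n)$, so that $y>m\ge1$. For $t\ge1$, let $h_t$ be the least integer $h$ with $h\min(t,h^{D-1})\ge y$. Then $2\le h_t\le y+1$. Since $h_t\le2(h_t-1)$, minimality gives
$$h_t\min(t,h_t^{D-1})\le2^Dy.\tag{12}$$

Let $\mathcal A$ be the set on which (a)–(c) hold, $\hat R\ge1$ and $\hat s\ge2Dh_{\hat R}$. On $\mathcal A$ we have $h_{\hat R}\le Cm$. This follows from $y\le Cm$ if $p\le n^{18D+7}$, and from (c) otherwise. Thus $h_{\hat R}$ is admissible. With $\mathcal G$ as in the proof of (b), Lemma 4.5(b) gives
$$\int_{\mathcal A}P_B(\mathcal G)\,d\Pi\le3n^{-\kappa y/8}=3e^{-(C_0+1)N}.$$
So $\mathcal A$ is negligible by Lemma 4.6. By (12), outside a negligible set,
$$\hat s\min(\hat R,\hat s^{D-1})\log n\le CN.$$
This also bounds $\hat s\log p$ by $CN$ when $p\le n^{18D+7}$. For larger $p$, that bound is condition (c).

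*Proof of condition (e):* Consider the tensors satisfying (a) and (d). Each is zero, or is supported on a set $V$ of $k$ nodes and belongs to $\mathcal C(V,t)$, where $t\le k^{D-1}$ and $\Lambda(k,t)\le CN$. Such $k$ satisfy $k\log(np)\le CN$, so there are at most $e^{CN}$ pairs $(V,t)$. By Lemma 4.2, the whole class has entropy at most $CN$. Apply Lemma 4.3 on the full node set, with $z$ a sufficiently large constant multiple of $N$. Lemma 4.6 then shows that the part of the class with $n\|B-B^*\|^2\ge C_1z$ is negligible. This proves (2).

It remains to prove (3). Apply (11) with $Q=S^*$ and $q=s$, noting that $s\le m$. Together with (a) and (b), it shows that $\hat s\le k_1$ for an integer $k_1$ with $s\le k_1\le Cs$, outside a set of expected posterior probability $C/n$. Apply Lemma 4.7 again, now with $k=k_1$ and
$$h=\Big\lceil\frac{16}\kappa\Big(1+\frac{k_1+1}{\log n}\Big)\Big\rceil.$$
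This $h$ is admissible, $s\le h\log n$, and $2^{k_1+1}n^{-\kappa h/16}\le1/n$. Since $2Dh\le C(1+s/\log n)$, (3) follows. ∎

### Proof of Corollary 3.2

By (1), $\|B^*\|_\infty\le A^D$ in both classes. For $\Theta_0(s,r)$, let $U_0$ be the true latent matrix, so that $\|U_0\|^2\le A^2s$.

For $\Theta_1(r)$, let $U_0$ retain the $s_n$ rows of largest norm, so that $\|U_0\|^2\le A^2$. The approximation is exact if $s_n=p$. Otherwise $s_n^2\ge n/\gamma_n$, and each discarded row has norm at most $A/s_n$. By (1),
$$\|B^*-F(U_0)\|^2\le\sum_{k\text{ discarded}}\|\tilde u_k\|^2\Big(\sum_{k'}\|\tilde u_{k'}\|^2\Big)^{D-1}\le\frac{A^{2D}}{s_n}\le A^{2D}\rho_n^2.$$
Apply Theorem 3.1 with $A^D$ and $\kappa/2$ in place of $A$ and $\kappa$, and with $\epsilon_n$ a constant multiple of $\rho_n$. ∎

### Proof of Theorem 3.3

Fix a small $\sigma\in(0,1/2]$, and suppose that $\|B^*\|\le\sigma\rho_n$. Since $s_n\to\infty$, Theorem 3.1 applies for large $n$ with $U_0=0$, sparsity parameter one, and $\epsilon_n^2=2\sigma^2\rho_n^2$. Its constant $K$ does not depend on $\sigma$. With expected posterior probability tending to one,
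$$\Lambda(\hat s,\hat R)\le2K\sigma^2s_n\gamma_n\qquad\text{and}\qquad\|B-B^*\|\le1.\tag{13}$$
By Lemma 4.1, it suffices to find such a $B^*\in\Theta$ for which (13) forces $\|B-B^*\|\ge c\sigma\rho_n$.

*Proof of case (a):* Put $k=\lfloor s/(Dr)\rfloor$, so that $kr\ge s/(2D)$. Choose disjoint sets $V_{d,v}$ of $k$ nodes, for $1\le d\le D$ and $1\le v\le r$. Let column $v$ of $U^*$ equal $y$ on $\bigcup_dV_{d,v}$ and zero elsewhere, where $y>0$ solves $rk^Dy^{2D}=e^{-D}\sigma^2\rho_n^2$. Then $B^*=F(U^*)\in\Theta_0(s,r)$ for large $n$, and
$$\|B^*\|^2=r\binom{Dk}Dy^{2D}\le\sigma^2\rho_n^2.$$

Let $V_d=\bigcup_vV_{d,v}$. Arrange the cells in $V_1\times\cdots\times V_D$ as a matrix with rows indexed by $V_1$. For $B^*$, this matrix has squared norm $e^{-D}\sigma^2\rho_n^2$. Its $kr$ rows have equal norms, and it has $r$ equal nonzero singular values. For $B$, the matrix has at most $\hat s$ nonzero rows and rank at most $\hat R$.

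If $\hat s\ge kr/2$ and $\hat R\ge r/2$, then $\Lambda(\hat s,\hat R)\ge s\gamma_n/(8D)$, which contradicts (13) for small $\sigma$. Hence $\hat s<kr/2$ or $\hat R<r/2$. Counting the zero rows in the first case, and applying the Eckart–Young theorem in the second, gives $\|B-B^*\|^2\ge e^{-D}\sigma^2\rho_n^2/2$.

*Proof of case (b):* Let $u\in\mathbb R^p$ equal $1/D$ on $D-1$ nodes, called hubs. Let it equal $y=(\sigma/D)\sqrt{\gamma_n/n}$ on $s'=s_n-D+1$ further nodes, called leaves, and zero elsewhere. Since $s_n\le2\sqrt{n/\gamma_n}$, we have $\sum_k|u_k|\le1$. Padding $u$ with zero columns shows that $B^*=F(u)\in\Theta_1(R)$. Every nonzero cell contains a leaf and $\|u\|\le1$, so $\|B^*\|^2\le s'y^2\le\sigma^2\rho_n^2$.

Under (L1), $\hat R=R\le s_n^{D-1}$. Thus $\hat s\ge s_n/4$ would give $\Lambda(\hat s,\hat R)\ge4^{-D}s_n\gamma_n$, which contradicts (13) for small $\sigma$. Consequently, at least $s_n/2$ leaves are inactive when $n$ is large. Each of them forms a cell with the hubs in which $B_{\boldsymbol j}=0$ and $B^*_{\boldsymbol j}=D^{1-D}y$. Hence $\|B-B^*\|^2\ge D^{-2D}\sigma^2\rho_n^2/2$.

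*Proof of (4):* We embed the classical sparse normal means construction (see Donoho and Johnstone, 1994). Use the tensors of case (b), with the hubs fixed and the set of leaves varying. For either class, with its own $s_n$, these tensors belong to $\Theta$ and satisfy $\|u\|\le1$ and $\|F(u)\|\le\sigma\rho_n$ when $n$ is large.

The hypothesis implies $p/s_n\to\infty$. The sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) states that a set of $p'\ge4s'$ elements has at least $\exp\{cs'\log(p'/s')\}$ subsets of size $s'$ whose pairwise symmetric differences have size at least $s'/2$. Take $p'=p-D+1$. The corresponding tensors are separated by at least $c\sigma\rho_n$, and the logarithm of their number is at least $cs_n\gamma_n$. By Jensen's inequality and Lemma 4.1(b), the Kullback–Leibler divergence of each data distribution from the one at $B=0$ is at most $C\sigma^2s_n\gamma_n$. For small $\sigma$, Fano's inequality gives (4). ∎

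## 5 Conclusion and Future Work

The SGTM posterior adapts to node sparsity and rank, although its prior is uniform on the number of active nodes. The slab supplies the necessary penalty, because an oversized model gives little prior mass to any small neighborhood of the truth. The same mechanism removes weak components, and this is what produces the matching lower bounds.

Three limitations remain. First, like the theorem it improves, Theorem 3.1 treats one predictor, no auxiliary covariates and known dispersion. Second, under the inverse Wishart slab it requires $R^D\log(np)\le n^{1-\kappa}$ and a polynomially decaying rate, and we do not know whether these restrictions are necessary. Third, minimaxity is established only when $r\log n+\log p=O(\log(p/s_n))$. Theorem 3.3 shows that the term $sr\log n$ is intrinsic to these priors, so removing its logarithm would require a different prior.

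## References

Ben-Eliezer, I., Hod, R., and Lovett, S. (2012). Random low-degree polynomials are hard to approximate. *Computational Complexity*, **21**(1), 63–81.

Bhrushundi, A., Harsha, P., Hatami, P., Kopparty, S., and Kumar, M. (2018). On multilinear forms: bias, correlation, and tensor rank. *arXiv preprint arXiv:1804.09124*.

Castillo, I. and Mismer, R. (2018). Empirical Bayes analysis of spike and slab posterior distributions. *Electronic Journal of Statistics*, **12**(2), 3953–4001.

Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. *The Annals of Statistics*, **40**(4), 2069–2101.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, **99**(2), 277–303.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *The Annals of Statistics*, **28**(2), 500–531.

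Guha, S. and Guhaniyogi, R. (2020). Bayesian generalized sparse symmetric tensor-on-vector regression. Manuscript dated May 29, 2020, with supplementary material.

Guha, S., Rodriguez-Acosta, J., and Dinov, I. (2026). Multiview graph fusion with covariates. *arXiv preprint arXiv:2603.22215*.

Guhaniyogi, R. (2017). Convergence rate of Bayesian supervised tensor modeling with multiway shrinkage priors. *Journal of Multivariate Analysis*, **160**, 157–168.

Hu, X. and Paouris, G. (2024). Small ball probabilities for simple random tensors. *arXiv preprint arXiv:2403.20192*.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer.

Ohn, I., Lin, L., and Kim, Y. (2023). A Bayesian sparse factor model with adaptive posterior concentration. *arXiv preprint arXiv:2305.18488*.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society: Series B*, **73**(5), 689–710.

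Sun, W. W. and Li, L. (2017). STORE: sparse tensor response regression and neuroimaging analysis. *Journal of Machine Learning Research*, **18**(1), 4908–4944.

Suzuki, T. (2014). Convergence rate of Bayesian tensor estimator: optimal rate without restricted strong convexity. *arXiv preprint arXiv:1408.3092*.

Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. *arXiv preprint arXiv:2311.05116*.
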